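# Decentralized Single-Timescale Actor-Critic with the Optimal Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for discounted Actor-Critic (AC) on one continuing trajectory end in an error floor. For decentralized single-timescale AC, Luo and Li (2023) bound the mean squared gradient after $K$ steps by $\tilde O(K^{-1/2})+O(\varepsilon_{app}+\varepsilon_{sp})$. Here $\varepsilon_{app}$ is the approximation error of the linear critic, and $\varepsilon_{sp}$ comes from sampling the stationary distribution instead of the discounted one. We show that this sum can be replaced by a product, and we determine the best possible product.

Under the same assumptions, and given the mean feature vector of the initial state, a decentralized single-timescale algorithm attains
$$\tilde O(K^{-2/3})+O\big(\varepsilon_{sp}\min\{1,\sqrt{\chi\varepsilon_{app}}\}\big)$$
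without resets. The coefficient $\chi$ measures how well the stationary distributions cover the initial one. For analytic policies, including log-linear softmax, the floor improves to $\tilde O(\chi\,\varepsilon_{sp}\varepsilon_{app})$. With an exact critic class and irreducible chains it is zero. We prove that both floors are minimax optimal up to constant factors, and that information about the initial distribution is necessary. Reaching the floor within $\varepsilon$ takes $\tilde O(\varepsilon^{-3/2})$ samples and $\tilde O(\varepsilon^{-1})$ communication rounds.

## 1 Introduction

In networked multi-agent reinforcement learning (Zhang et al., 2018), $N$ agents act in a common environment. Each sees only its own reward, and messages travel along the edges of a graph. The team maximizes the discounted return $J$ of the mean reward. The simplest AC methods for this problem follow one trajectory, update once per transition, and use actor and critic step sizes of the same order.

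Luo and Li (2023, Theorem 1) analyzed this *single-timescale* scheme. With a linear critic and communication every $K_c=O(K^{1/4})$ steps, their bound is
$$\frac1K\sum_{k}\mathbb E\|\nabla J(\theta_k)\|^2\le O\Big(\frac{\log^2K}{\sqrt K}\Big)+O(\varepsilon_{app}+\varepsilon_{sp}).\tag{1}$$
We call the last term the *error floor*. Its part $\varepsilon_{sp}$ remains even when the critic is exact, and they regard it as an inevitable effect of Markovian sampling. This paper finds the floor that is actually unavoidable.

**Related works and motivations.** The term $\varepsilon_{sp}$ also appears in Shen et al. (2020) and Zeng et al. (2022). Existing analyses avoid it by changing the setting.

- Chen et al. (2022) restart the actor's chain from the initial distribution. Their double-loop decentralized method needs $\tilde O(\varepsilon^{-2})$ samples and $\tilde O(\varepsilon^{-1})$ communication rounds.
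- Olshevsky and Gharesifard (2023) sample the discounted distribution directly.
- Chen and Zhao (2023) study the average reward.
- Zhang et al. (2022), Kumar et al. (2026) and Hamza and Chen (2026) prove global optimality for tabular methods, at a cost that grows with the number of states.

For general policies on a continuing trajectory, the most recent result we know is by Dong et al. (2026). Their single-agent method uses importance-corrected momentum on frames of $T$ transitions. It has a $K^{-1/3}$ transient for the expected gradient norm, which corresponds to $K^{-2/3}$ on the scale of (1). Its floor still contains the full distribution mismatch, plus a frame bias that decays with $T$. This leaves the following question.

*What is the smallest error floor attainable on one trajectory without resets, and can a decentralized single-timescale algorithm reach it?*

**Main contributions.** Write $\Delta=\min\{1,\sqrt{\chi\varepsilon_{app}}\}$; precise definitions are in Section 4.2.

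- We give a decentralized single-timescale algorithm with floor $O(\varepsilon_{sp}\Delta)$. For analytic policies the floor is $O(\varepsilon_{sp}\Delta^2\log^2(e/\Delta))$. No assumption is made on how well the features represent a density ratio or a value gradient.
- We prove matching lower bounds for both floors, including the logarithm. They hold for centralized learners that know the rewards and the initial distribution.
- The algorithm's only extra input is the mean feature vector of the initial state. Without it the floor is $O(\varepsilon_{sp})$, which we show is optimal for learners that are not told the initial distribution.
- The transient is $\tilde O(K^{-2/3})$ for both actors and critics, for every communication period $K_c\le K^{1/3}$.

| | Resets | Samples | Rounds | Floor |
|---|---|---|---|---|
| Chen et al. (2022) | yes | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-1})$ | $\varepsilon_{app}$ |
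| Luo and Li (2023) | no | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-3/2})$ | $\varepsilon_{app}+\varepsilon_{sp}$ |
| Dong et al. (2026) | no | $O(\varepsilon^{-3/2})$, fixed $T$ | one agent | mismatch + frame bias |
| Theorem 1 | no | $\tilde O(\varepsilon^{-3/2})$ | $\tilde O(\varepsilon^{-1})$ | $\varepsilon_{sp}\Delta$ (optimal) |

Our actors follow the true gradient of a surrogate $F$ built from stationary expectations alone. The difference $J-F$ equals $1-\gamma$ times a function that is small when the critic is accurate. That function is also smooth, by a dimension-free form of the smoothness of the optimal critic established by Luo and Li. A function that is uniformly small and smooth has a small gradient, and this gives the product.

**Discussion on the closest techniques.** The Lagrangian behind our surrogate is standard in off-policy learning (Nachum et al., 2019; Tang et al., 2020; Uehara et al., 2020). Xu et al. (2021) develop a doubly robust AC method from independent off-policy mini-batches. Their bias involves the errors of four separately approximated functions. Tosatto et al. (2022) observe that an exactly realizable critic permits unbiased gradients under a mismatched distribution. Che et al. (2023) learn a discount correction from episodes. What is new here is the sharp floor in terms of the value error alone, attained on a single trajectory.

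The faster transient combines known tools. We use score traces (Baxter and Bartlett, 2001) and recursive momentum (Cutkosky and Orabona, 2019). We also use importance weights (Huang et al., 2020; Dong et al., 2026), kept bounded by short steps (Barakat et al., 2023). The coupled errors are resolved as in Olshevsky and Gharesifard (2023) and Chen and Zhao (2023). Hiding labels in a large state space is a familiar lower-bound device (Foster et al., 2022). Amortila et al. (2023) prove related lower bounds for misspecified value estimation.

## 2 Preliminary

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for linear maps.

### 2.1 Markov decision process

The state space $\mathcal S$ and the joint action space $\mathcal A=\prod_i\mathcal A^i$ are finite. The transition kernel is $\mathcal P$, the discount factor is $\gamma\in(0,1)$, and $s_0\sim\mu_0$. Agent $i$ observes the state, its own action $a^i$, and its own reward $r^i(s,a)$. Put $\bar r=\frac1N\sum_ir^i$.

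The joint policy is $\pi_\theta(a|s)=\prod_i\pi_{\theta^i}(a^i|s)$, where $\theta=(\theta^1,\dots,\theta^N)$ ranges over a Euclidean space. Define
$$V_\theta(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\bar r(s_k,a_k)\,\Big|\,s_0=s,\pi_\theta\Big],\qquad J(\theta)=(1-\gamma)\sum_s\mu_0(s)V_\theta(s).$$
Let $P_\theta$ be the state transition matrix under $\pi_\theta$ and $\mu_\theta$ its stationary distribution. For a transition $\xi=(s,a,s')$, the symbol $\mathbb E_\theta$ denotes expectation under $\mu_\theta\otimes\pi_\theta\otimes\mathcal P$.

### 2.2 Policy gradient theorem

Let $\psi_\theta=\nabla\log\pi_\theta$, with blocks $\psi_{\theta^i}$. Let $d_\theta=(1-\gamma)\sum_k\gamma^k\mu_0P_\theta^k$, and let $\delta^V_\theta(\xi)=\bar r(s,a)+\gamma V_\theta(s')-V_\theta(s)$. By Sutton et al. (2000),
$$\nabla J(\theta)=\mathbb E_{\xi\sim d_\theta\otimes\pi_\theta\otimes\mathcal P}\big[\delta^V_\theta(\xi)\psi_\theta(s,a)\big].\tag{2}$$
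The factor $1-\gamma$ in $J$ makes (2) the formula used in the proof of (1), so the two results are on the same scale.

### 2.3 Linear critic

Given features $\phi(s)$, the temporal difference (TD) error is $\delta(\xi,\omega)=\bar r(s,a)+(\gamma\phi(s')-\phi(s))^T\omega$. Put
$$A_\theta=\mathbb E_\theta[\phi(s)(\phi(s)-\gamma\phi(s'))^T],\quad b_\theta=\mathbb E_\theta[\bar r\,\phi(s)],\quad r_\theta=\mathbb E_\theta[\bar r],\quad \phi_\theta=\mathbb E_\theta[\phi(s)].$$
The TD fixed point is $\omega^*(\theta)=A_\theta^{-1}b_\theta$. Its residual is $e_\theta(s)=V_\theta(s)-\phi(s)^T\omega^*(\theta)$. Finally, let $\phi_{\rm init}=\sum_s\mu_0(s)\phi(s)$.

## 3 Algorithm

### 3.1 Surrogate objective and adjoint critic

All agents receive the same vector $\hat\phi$ with $\|\hat\phi\|\le1$. Ideally $\hat\phi=\phi_{\rm init}$, but any value is allowed. For $y=(\omega,u)$, define
$$\begin{aligned}\mathcal L(\theta,y)&=(1-\gamma)\hat\phi^T\omega+\mathbb E_\theta\big[(1+\phi(s)^Tu)\,\delta(\xi,\omega)\big]\\&=r_\theta+(1-\gamma)(\hat\phi-\phi_\theta)^T\omega+u^T(b_\theta-A_\theta\omega).\end{aligned}\tag{3}$$
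The second line holds because $s$ and $s'$ have the same law. Define the *adjoint critic* and the surrogate by
$$u^*(\theta)=(1-\gamma)A_\theta^{-T}(\hat\phi-\phi_\theta),\qquad F(\theta)=r_\theta+(1-\gamma)(\hat\phi-\phi_\theta)^T\omega^*(\theta),$$
and write $y^*=(\omega^*,u^*)$. Then
$$\nabla_u\mathcal L=-A_\theta(\omega-\omega^*(\theta)),\qquad\nabla_\omega\mathcal L=-A_\theta^T(u-u^*(\theta)).\tag{4}$$
The first expression is the mean TD direction for $\omega$. The second plays the same role for $u$.

Agent $i$ stores $x^i=(\theta^i,y^i)$ with $y^i=(\omega^i,u^i)$. Write $x=(x^1,\dots,x^N)$. The ideal direction for $(\theta^i,\omega^i,u^i)$ is
$$G^i(x)=\big(\nabla_{\theta^i}\mathcal L,\ \nabla_u\mathcal L,\ \nabla_\omega\mathcal L\big)(\theta,y^i).$$
Symbols without an agent index denote the stack over all agents.

### 3.2 Decentralized single-timescale updates

**Local directions.** For $t\ge1$, *window* $t$ consists of the transitions $\xi_t,\dots,\xi_{t+H}$. Consecutive windows overlap, so each new transition completes one window. Let $(s,a,s')=\xi_{t+H}$. For a reward value $r$, set $\hat\delta=r+(\gamma\phi(s')-\phi(s))^T\omega^i$ and $w=1+\phi(s)^Tu^i$, and define
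$$g_t^i(x^i;r)=\Big(w\hat\delta\sum_{j=t}^{t+H}\psi_{\theta^i}(s_j,a_j^i),\quad\hat\delta\,\phi(s),\quad(1-\gamma)\hat\phi+w\,(\gamma\phi(s')-\phi(s))\Big).$$

**Communication.** Agent $i$ forms a noisy reward and a local log-likelihood ratio:
$$\tilde r_t^i=(1+\zeta^i_{t+H})\,r^i(s_{t+H},a_{t+H}),\qquad\Lambda_t^i(\theta^i)=\sum_{j=t}^{t+H}\log\frac{\pi_{\theta^i}(a_j^i|s_j)}{\pi_{\theta_j^i}(a_j^i|s_j)}.$$
The $\zeta_k^i\sim\mathcal N(0,\sigma^2)$ are fresh independent variables, and $\sigma=0$ is allowed. This masking follows Chen et al. (2022) and Algorithm 2 of Luo and Li. The message for window $t$ is the triple
$$\big(\tilde r_t^i,\ N\Lambda_t^i(\theta_t^i),\ N\Lambda_t^i(\theta_{t-1}^i)\big).\tag{5}$$
One gossip round multiplies the stacked messages by the communication matrix $W$. After $K_r$ rounds, agent $i$ holds a triple that we call $(\hat r_t^i,\hat\Lambda_{t,0}^i,\hat\Lambda_{t,1}^i)$.

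**Estimators' update.** With $1-\eta_t=(1-\eta)(1-1/t)$, set
$$v_t^i=e^{\hat\Lambda_{t,0}^i}g_t^i(x_t^i;\hat r_t^i)+(1-\eta_t)\Big(v_{t-1}^i-e^{\hat\Lambda_{t,1}^i}g_t^i(x_{t-1}^i;\hat r_t^i)\Big).\tag{6}$$

**Actors' and critics' update.** Split $v_t^i=(v_t^{i,\theta},v_t^{i,y})$ and let $D=H+K_c$. With $\Pi_R$ the projection onto the centered ball of radius $R$, set
$$\theta_{k+1}^i=\theta_k^i+\alpha\,\Pi_R\big(v_{k-D}^{i,\theta}\big),\qquad y_{k+1}^i=\Pi_R\big(y_k^i+\beta\,v_{k-D}^{i,y}\big).\tag{7}$$

> **Algorithm 1: Decentralized single-timescale AC with an adjoint critic**
>
> Choose any $\theta_0$. Set $y_0^i=0$, and $v_t^i=0$ for $t\le0$. For $k=0,\dots,K-1$:
>
> 1. **Sampling.** Each agent plays $a_k^i\sim\pi_{\theta_k^i}(\cdot|s_k)$, and $s_{k+1}\sim\mathcal P(\cdot|s_k,a_k)$.
> 2. **Periodic communication.** If $K_c$ divides $k$, collect the messages (5) of all unprocessed windows $1\le t\le k-H$. Gossip them together for $K_r$ rounds, then compute (6) in increasing order of $t$.
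> 3. **Update.** Each agent applies (7).

**Remarks on implementation.** The delay $D$ ensures that $v_{k-D}$ is available at step $k$. Each agent keeps its last $O(D)$ observations and iterates. A round carries at most $3K_c$ scalars per link. Actions and parameters are never transmitted, although we make no formal privacy claim.

## 4 Main results

### 4.1 Assumptions

Assumptions 1–5 are those of Luo and Li, with their conditions on reward features dropped.

**Assumption 1 (boundedness).** $|r^i(s,a)|\le r_{\max}$ and $\|\phi(s)\|\le1$.

**Assumption 2 (exploration).** There is $\lambda>0$ with $z^TA_\theta z\ge\lambda\|z\|^2$ for all $\theta$ and $z$.

These give $\lambda\le\|A_\theta\|\le2$, $\|A_\theta^{-1}\|\le1/\lambda$ and $\|u^*(\theta)\|\le2(1-\gamma)/\lambda$.

**Assumption 3 (regular policy).** $\pi_\theta(a|s)$ is positive and differentiable in $\theta$. The score satisfies $\|\psi_\theta(s,a)\|\le C_\psi$ and is $L_\psi$-Lipschitz in $\theta$.

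**Assumption 4 (mixing).** There are $\kappa\ge1$ and $\rho\in(0,1)$ with $d_{TV}(P_\theta^k(s,\cdot),\mu_\theta)\le\kappa\rho^k$ for all $\theta,s,k$.

**Assumption 5 (network).** $W$ is doubly stochastic and supported on the graph. Its second singular value is $\nu<1$.

The next assumption is used only for the sharper of the two floors.

**Assumption 6 (analytic policy).** There is $\varsigma>0$ such that, for all $\theta$, $s$ and unit vectors $v$, the map $z\mapsto\pi_{\theta+zv}(\cdot|s)$ extends holomorphically to $|\mathrm{Im}\,z|<\varsigma$ with $\ell_1$-norm at most $2$.

Log-linear softmax policies with local features of norm at most one satisfy this with $\varsigma=N^{-1/2}$. Indeed, on that strip every term of the joint normalizing sum has argument in $(-1,1)$. Its real part is therefore at least half its modulus.

**Constants.** The letter $C$ denotes positive constants that depend only on $N,r_{\max},\lambda,C_\psi,L_\psi,\kappa,\rho,\sigma$, and on $\varsigma$ when Assumption 6 is used. They have no further dependence on $\gamma$. They do not depend on $K$, $K_c$, $\nu$, $\mu_0$, $\hat\phi$, $|\mathcal S|$, $|\mathcal A|$, or any dimension.

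### 4.2 Sample complexity and error floor for Algorithm 1

Let $\tau=\sum_{k\ge0}\min\{1,\sqrt{\kappa\rho^k}\}\ge1$. Assumption 4 gives $|V_\theta(s)-r_\theta/(1-\gamma)|\le2\tau r_{\max}$, and hence
$$|\delta_\theta^V(\xi)|\le6\tau r_{\max}.\tag{8}$$
With $C_\delta=\max\{r_{\max}/\lambda,\ \sup_{\theta,\xi}|\delta_\theta^V(\xi)|\}$, define
$$\varepsilon_{sp}=(1-\gamma)^2\tau^2C_\psi^2C_\delta^2,\qquad\varepsilon_{app}=\sup_\theta\mathbb E_\theta[e_\theta(s)^2].$$
Thus $C^{-1}(1-\gamma)^2\le\varepsilon_{sp}\le C(1-\gamma)^2$.

Up to numerical factors, these are no larger than the errors in (1). There, $\varepsilon_{app}$ also contains a reward-model error, and $C_\delta$ likewise serves as a bound on $\delta^V_\theta$. The mixing factor that their proof yields is $\log_{1/\rho}\kappa+(1-\rho)^{-1}\ge\tau/3$. (It is printed there with $1/\rho$ in place of $(1-\rho)^{-1}$.)

Finally, define
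$$\chi(\theta)=\sum_{s:\mu_0(s)>0}\frac{\mu_0(s)^2}{\mu_\theta(s)},\qquad\Delta=\min\Big\{1,\ \sup_\theta\sqrt{\chi(\theta)\,\varepsilon_{app}}\Big\}.$$
We set $\Delta=1$ if some $\chi(\theta)$ is infinite, so coverage is not an assumption.

**Theorem 1.** *Suppose Assumptions 1–5 hold. There are constants $R,c_1,c_2>0$, depending on the same quantities as $C$, for which the following is true. Let $K\ge2$ and $1\le K_c\le K^{1/3}$, and run Algorithm 1 with*
$$H=\lceil2\log_{1/\rho}K\rceil,\quad K_r=\Big\lceil\frac{2\log(NK)}{1-\nu}\Big\rceil,\quad\eta=K^{-2/3},\quad\beta=\frac{c_2}{H^3K^{1/3}},\quad\alpha=c_1\beta.$$
*Then*
$$\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^N\mathbb E\|\omega_k^i-\omega^*(\theta_k)\|^2\le\frac{C\log^3K}{K^{2/3}},$$
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J(\theta_k)\|^2\le\frac{C\log^3K}{K^{2/3}}+2\varepsilon_{fl}.$$
*The floor $\varepsilon_{fl}:=\sup_\theta\|\nabla J(\theta)-\nabla F(\theta)\|^2$ satisfies the following bounds.*

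*(a) $\varepsilon_{fl}\le C\varepsilon_{sp}\big(\Delta+\|\hat\phi-\phi_{\rm init}\|^2\big)$.*

*(b) Under Assumption 6, $\varepsilon_{fl}\le C\varepsilon_{sp}\big(\Delta^2\log^2(e/\Delta)+\|\hat\phi-\phi_{\rm init}\|^2\big)$. The first term is read as $0$ when $\Delta=0$.*

*(c) For every $\hat\phi$, $\varepsilon_{fl}\le520\,\varepsilon_{sp}\,(1+\varepsilon_{app}/r_{\max}^2)$.*

The proof is in Appendix C.1.

**Complexity.** The transient is below $\varepsilon$ after $K=\tilde O(\varepsilon^{-3/2})$ samples. With $K_c=\lfloor K^{1/3}\rfloor$, the algorithm uses $\tilde O(\varepsilon^{-1}/(1-\nu))$ rounds. It sends $\tilde O(\varepsilon^{-3/2}/(1-\nu))$ scalars per link in total.

**Exact critics.** Suppose that $\varepsilon_{app}=0$, the chains are irreducible and $\hat\phi=\phi_{\rm init}$. Then $\Delta=0$ and there is no floor.

In contrast, (1) can be uninformative in this case. If the features span the constant function, as tabular features do, then $\lambda\le1-\gamma$ and $\varepsilon_{sp}\ge\tau^2C_\psi^2r_{\max}^2$. By (2) and (8), every policy then satisfies $\|\nabla J\|^2\le36\,\varepsilon_{sp}$.

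**The input $\hat\phi$.** If $\mu_0$ can only be sampled, average the features of $\lceil K^{2/3}\rceil$ independent draws. Then $\mathbb E\|\hat\phi-\phi_{\rm init}\|^2\le K^{-2/3}$, which the transient absorbs. No transitions from these states are needed.

If nothing is known about $\mu_0$, take $\hat\phi=0$. Part (c) has no hidden constants. It shows that the floor is then at most a numerical multiple of $\varepsilon_{sp}$ whenever $\varepsilon_{app}\le r_{\max}^2$.

### 4.3 Optimality of the error floor

A *learner* follows one trajectory for $K$ steps, chooses joint actions by any randomized adaptive rule, and outputs a parameter $\hat\theta$. This includes returning a uniformly chosen iterate of any AC method.

**Theorem 2.** *Let $\gamma\in[1/2,1)$, $K\ge1$, $\bar\chi\ge2$ and $\bar\varepsilon>0$, and put $\bar\Delta=\min\{1,\sqrt{\bar\chi\bar\varepsilon}\}$. All instances below satisfy Assumptions 1–4 with $r_{\max}=C_\psi=1$, $L_\psi=3$, $\lambda=1/16$, $\kappa=2$ and $\rho=1/2$.*

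*(a) For every learner that is told everything except $\mathcal P$, there is an instance with $100K^2+2$ states, $\sup_\theta\chi(\theta)\le\bar\chi$ and $\varepsilon_{app}\le\bar\varepsilon$ on which*
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge10^{-4}(1-\gamma)^2\bar\Delta.$$

*(b) There is also such an instance that satisfies Assumption 6 with $\varsigma=1/2$ and on which*
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge10^{-4}(1-\gamma)^2\bar\Delta^2\log^2(e/\bar\Delta).$$

*(c) For every learner that is told everything except $\mu_0$, there is an instance with eight states, $\sup_\theta\chi(\theta)\le2$ and $\varepsilon_{app}=0$ on which $\mathbb E\|\nabla J(\hat\theta)\|^2\ge10^{-4}(1-\gamma)^2$.*

The proof is in Appendix C.2. Fix the constants of Theorem 2, allow all finite state spaces, and let $\mu_0$ be known. The two theorems show that, as $K\to\infty$, the minimax error is
$$\Theta\big((1-\gamma)^2\bar\Delta\big)\ \text{ for regular policies},\qquad\Theta\big((1-\gamma)^2\bar\Delta^2\log^2(e/\bar\Delta)\big)\ \text{ for analytic policies},$$
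uniformly in $\gamma$, $\bar\chi$ and $\bar\varepsilon$.

Parts (a) and (b) concern guarantees that are uniform in $|\mathcal S|$. They do not preclude a smaller error once $K$ is large compared with the state space. Part (c) explains the term $\varepsilon_{sp}$ in (1), since that algorithm never uses $\mu_0$.

### 4.4 Proof sketch

For a differentiable map $g$ of $\theta$, let
$$\|g\|_*=\max\Big\{\sup_\theta\|g(\theta)\|,\ \sup_\theta\|g'(\theta)\|,\ \mathrm{Lip}(g')\Big\}.$$
The central object is $h(\theta)=\sum_s(\mu_0(s)-\mu_\theta(s))\,e_\theta(s)$.

**Lemma 1 (surrogate).** *Under Assumptions 1–4, the maps $r_\theta,\phi_\theta,b_\theta,A_\theta,y^*,F,h$ all have $\|\cdot\|_*\le C$. Moreover, $\nabla F(\theta)=\nabla_\theta\mathcal L(\theta,y)|_{y=y^*(\theta)}$, and*
$$J(\theta)-F(\theta)=(1-\gamma)\big[h(\theta)+(\phi_{\rm init}-\hat\phi)^T\omega^*(\theta)\big].\tag{9}$$

Cauchy–Schwarz gives $|h|\le C\Delta$. Interpolating between this bound and the smoothness of $h$ controls $\nabla h$.

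**Lemma 2 (error of surrogate).** *The bounds (a)–(c) of Theorem 1 hold.*

It remains to show that Algorithm 1 finds stationary points of $F$. By Lemma 1, fix a constant $R$ that bounds both $\|y^*(\theta)\|$ and $\|\nabla F(\theta)\|$. By (3) and Lemma 1, $G$ is bounded by $C$ and is $C$-Lipschitz on the convex set $\{x:\max_i\|y^i\|\le R\}$. For $c_1\le1$ and $c_2$ below a suitable constant,
$$\alpha\le\beta\le\lambda/4,\qquad\alpha\|F\|_*\le1/2,\qquad(H+1)^2C_\psi\sqrt NR\,\alpha\le1.\tag{10}$$

Define
$$p_k=\frac{\theta_{k+1}-\theta_k}{\alpha},\qquad\epsilon_k=v_{k-D}-G(x_k),\qquad q_k=\sum_i\|y_k^i-y^*(\theta_k)\|^2.$$
With sums over $0\le k<K$, put
$$S_F=\sum\mathbb E\|\nabla F(\theta_k)\|^2,\qquad S_p=\sum\mathbb E\|p_k\|^2,\qquad S_y=\sum\mathbb Eq_k,$$
$$S_\epsilon=\sum\mathbb E\|\epsilon_k\|^2,\qquad S_x=\sum\mathbb E\|x_{k+1}-x_k\|^2.$$
The next two lemmas assume the setting of Theorem 1 and (10). Their constants do not depend on $c_1$ or $c_2$.

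**Lemma 3 (error of estimator).** $S_\epsilon\le CH^3K^{1/3}+CH^5K^{2/3}S_x$.

**Lemma 4 (errors of critic and actor).**
$$S_y\le C\big(\beta^{-1}+S_\epsilon+(\alpha/\beta)^2S_p\big),\qquad S_F+S_p\le C\big(\alpha^{-1}+S_\epsilon+S_y\big).$$

A small constant ratio $\alpha/\beta$ decouples the two inequalities of Lemma 4. The choice of $\beta$ then absorbs the last term of Lemma 3.

## 5 Conclusion and future direction

On one trajectory without resets, the distribution mismatch and the critic's approximation error multiply once the mean initial feature vector is known. We found the optimal form of this product for regular and for analytic policies. A decentralized single-timescale algorithm attains it with $\tilde O(\varepsilon^{-3/2})$ samples and $\tilde O(\varepsilon^{-1})$ rounds.

Our optimality claims concern the floor, with the constants of the assumptions held fixed. We have not optimized the dependence on $\lambda$, $N$ or the mixing time. It also remains open whether the logarithm in Theorem 1(b) is needed for softmax policies in particular.

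## Appendix A Auxiliary lemmas

Assumptions 3 and 4 are in force. For a function $f$ of a transition, define
$$f_\theta(s)=\sum_{a,s'}\pi_\theta(a|s)\mathcal P(s'|s,a)f(s,a,s'),\qquad m_t(\theta;s)=(P_\theta^tf_\theta)(s),\qquad m(\theta)=\mathbb E_\theta f.$$
Differentiating the probability of each finite path gives
$$\nabla m_t(\theta;s)=\mathbb E\Big[f(\xi_t)\sum_{j=0}^t\psi_\theta(s_j,a_j)\,\Big|\,s_0=s,\pi_\theta\Big].\tag{11}$$

The maps with finite $\|\cdot\|_*$ form a complete space. The product rule gives $\|g_1g_2\|_*\le4\|g_1\|_*\|g_2\|_*$.

Let $X$ be the space of real or complex functions on $\mathcal S$ modulo constants, with norm $\mathrm{osc}(g)=\max_{s,s'}|g(s)-g(s')|$. A matrix with equal row sums, whose rows have $\ell_1$-norm at most $c$, acts on $X$ with norm at most $2c$. Coupling two rows of $P_\theta^t$ and using Assumption 4 gives
$$\|P_\theta^t\|_X\le2\kappa\rho^t\qquad(t\ge0).\tag{12}$$

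**Lemma 5 (smooth mixing).** *If $|f|\le1$, then $\|m\|_*\le C$ and $\|m_t(\cdot;s)-m\|_*\le C(t+1)^2\rho^t$ for all $s,t$. The same holds for vector- or matrix-valued $f$ of norm at most one.*

*Proof.* Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, we have $\sum_a\|\nabla\pi_\theta(a|s)\|\le C_\psi$. It follows that
$$\sum_a\|\nabla\pi_\theta(a|s)-\nabla\pi_{\theta'}(a|s)\|\le(L_\psi+C_\psi^2)\|\theta-\theta'\|.$$
Hence the following maps of $\theta$ have $\|\cdot\|_*\le C$:

- the function $f_\theta$, in the supremum norm;
- the operator $P_\theta$ on $X$;
- the functional $\ell_{\theta,s}(g)=(P_\theta g)(s)-g(s)$ on $X$.

The derivative of $P_\theta^t$ is $\sum_{j=0}^{t-1}P_\theta^jP_\theta'P_\theta^{t-1-j}$. By (12) its norm is at most $Ct\rho^t$, so $P_\theta^t$ is $Ct\rho^t$-Lipschitz. Applying this to the two outer factors shows that each summand is $C(t+1)\rho^t$-Lipschitz. Therefore $\|P_\theta^t\|_*\le C(t+1)^2\rho^t$ as an operator on $X$.

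Now $m_{t+1}(\theta;s)-m_t(\theta;s)=\ell_{\theta,s}(P_\theta^tf_\theta)$. By the product rule, this difference has $\|\cdot\|_*\le C(t+1)^2\rho^t$. So $m_t(\cdot;s)$ converges in $\|\cdot\|_*$, and its limit is $m$ by Assumption 4. Summing the differences proves both bounds.

For vectors and matrices, apply the scalar result to $z_1^Tf$ or $z_1^Tfz_2$ and take the supremum over unit vectors. ∎

**Lemma 6 (stationary gradients).** *For scalar $f$, $\|\nabla m(\theta)\|\le3\tau C_\psi(\mathbb E_\theta f^2)^{1/2}$. If $f_\theta\equiv0$ at a given $\theta$, then $\nabla m(\theta)=\mathbb E_\theta[f\psi_\theta]$ at that $\theta$.*

*Proof.* Average (11) over $s\sim\mu_\theta$ and let $t\to\infty$, using Lemma 5. Stationarity, the Markov property and $\mathbb E_\theta\psi_\theta=0$ give
$$\nabla m(\theta)=\mathbb E_\theta[f\psi_\theta]+\sum_{l\ge0}\mathbb E_\theta\big[(m_l(\theta;s')-m(\theta))\,\psi_\theta(s,a)\big].$$
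The series vanishes if $f_\theta\equiv0$. In general, Cauchy–Schwarz gives
$$|m_l(\theta;s)-m(\theta)|^2\le2\min\{1,\kappa\rho^l\}\sum_{s'}\big(P_\theta^l(s,s')+\mu_\theta(s')\big)f_\theta(s')^2.$$
The $\mu_\theta$-average of the right side is at most $4\min\{1,\kappa\rho^l\}\,\mathbb E_\theta f^2$. Hence $\|\nabla m(\theta)\|\le(1+2\tau)C_\psi(\mathbb E_\theta f^2)^{1/2}$. ∎

**Lemma 7 (analytic mixing).** *Suppose Assumption 6 holds and $f$ has norm at most one. Fix $\theta$ and a unit vector $v$. Then $z\mapsto m_t(\theta+zv;s)$ and $z\mapsto m(\theta+zv)$ extend holomorphically to $|\mathrm{Im}\,z|<\varsigma_1:=\varsigma(1-\rho)/(32\kappa)$. On this strip, $\|m\|\le C$ and $\|m_t-m\|\le C\big(\frac{1+\rho}2\big)^t$.*

*Proof.* As before, it suffices to treat scalar $f$. Write $\pi_z,P_z,f_z$ for the extensions. The rows of $P_z$ sum to one by the identity theorem, so $P_z$ acts on $X$.

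For $|\mathrm{Im}\,z|\le\varsigma/2$, Cauchy's estimate gives $\|\pi_z(\cdot|s)-\pi_{\mathrm{Re}\,z}(\cdot|s)\|_1\le4|\mathrm{Im}\,z|/\varsigma$. Thus $E=P_z-P_{\mathrm{Re}\,z}$ satisfies $\|E\|_X\le8|\mathrm{Im}\,z|/\varsigma$. Expand $(P_{\mathrm{Re}\,z}+E)^t$ and apply (12) to each run of factors $P_{\mathrm{Re}\,z}$. On the stated strip,
$$\|P_z^t\|_X\le\sum_{j=0}^t\binom tj(2\kappa)^{j+1}\rho^{t-j}\|E\|_X^j=2\kappa(\rho+2\kappa\|E\|_X)^t\le2\kappa\Big(\frac{1+\rho}2\Big)^t.$$
Also $|f_z|\le2$, and the holomorphic functions $m_t=P_z^tf_z$ satisfy $|m_{t+1}-m_t|\le2\,\mathrm{osc}(m_t)$. They therefore converge uniformly at the stated rate. The limit is holomorphic and equals $m$ on the real line, so it does not depend on $s$. ∎

The next lemma records two classical interpolation facts. The first is Landau's inequality.

**Lemma 8 (interpolation).**

*(i) If $g$ is real-valued on a Euclidean space and $\nabla g$ is $L$-Lipschitz with $L>0$, then $\|\nabla g\|^2\le4L\sup|g|$ everywhere.*

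*(ii) Let $g$ be holomorphic near the strip $|\mathrm{Im}\,z|\le b$. If $|g|\le1$ on the strip and $|g|\le\Delta$ on $\mathbb R$, with $\Delta\in(0,1]$, then $|g'(0)|\le(e/b)\,\Delta\log(e/\Delta)$.*

*Proof.* (i) We have $2\sup|g|\ge g(\theta+\nabla g(\theta)/L)-g(\theta)\ge\|\nabla g(\theta)\|^2/(2L)$.

(ii) Hadamard's three-lines theorem gives $|g(z)|\le\Delta^{1-|\mathrm{Im}\,z|/b}$. This is at most $e\Delta$ on the disc $|z|\le b/\log(e/\Delta)$. Apply Cauchy's estimate on that disc. ∎

## Appendix B Supporting lemmas

### B.1 Error of surrogate

*Proof of Lemma 1.* Lemma 5 covers $r_\theta,\phi_\theta,b_\theta$ and $A_\theta$. From $\|A_\theta^{-1}\|\le1/\lambda$ and $(A_\theta^{-1})'=-A_\theta^{-1}A_\theta'A_\theta^{-1}$ we get $\|A_\theta^{-1}\|_*\le C$. The product rule then covers $y^*$ and $F$.

By (3), $F(\theta)=\mathcal L(\theta,y^*(\theta))$. By (4), $\nabla_y\mathcal L$ vanishes at $y^*(\theta)$. The chain rule gives the formula for $\nabla F$.

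Stationarity gives $(1-\gamma)\mu_\theta^TV_\theta=r_\theta$. Hence $J=r_\theta+(1-\gamma)(\mu_0-\mu_\theta)^TV_\theta$, and subtracting $F$ yields (9). Taking $f=\bar r$, we also have
$$h(\theta)=\sum_{t\ge0}\gamma^t\sum_s\mu_0(s)\big(m_t(\theta;s)-m(\theta)\big)-(\phi_{\rm init}-\phi_\theta)^TA_\theta^{-1}b_\theta.\tag{13}$$
By Lemma 5 the series has $\|\cdot\|_*\le C\sum_t(t+1)^2\rho^t\le C$, uniformly in $\gamma$. So $\|h\|_*\le C$. ∎

*Proof of Lemma 2.* By (9), Lemma 1 and $(1-\gamma)^2\le C\varepsilon_{sp}$,
$$\varepsilon_{fl}\le C\varepsilon_{sp}\Big(\sup_\theta\|\nabla h(\theta)\|^2+\|\hat\phi-\phi_{\rm init}\|^2\Big).\tag{14}$$
If $\Delta<1$, every $\chi(\theta)$ is finite, and Cauchy–Schwarz gives
$$|h(\theta)|\le\sqrt{(\chi(\theta)-1)\,\varepsilon_{app}}\le\Delta.\tag{15}$$
If $\Delta=1$, then $|h|\le C$ by Lemma 1. In both cases $|h|\le C\Delta$.

(a) Lemma 8(i) gives $\|\nabla h\|^2\le C\Delta$. Insert this into (14).

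(b) If $\Delta=0$, then $h\equiv0$. Otherwise fix $\theta$ and a unit vector $v$, and work along the line $\theta+zv$.

By Lemma 7, the maps $A_\theta$, $b_\theta$, $\phi_\theta$ and the series in (13) extend to $|\mathrm{Im}\,z|<\varsigma_1$ with bound $C$. Cauchy's estimate gives $\|A_z-A_{\mathrm{Re}\,z}\|\le C|\mathrm{Im}\,z|$ for $|\mathrm{Im}\,z|\le\varsigma_1/2$. So there is a constant $\varsigma_2\in(0,\varsigma_1/2]$ such that $\|A_z^{-1}\|\le2/\lambda$ for $|\mathrm{Im}\,z|\le\varsigma_2$.

By (13), $h(\theta+zv)$ extends to this strip and is bounded there by a constant $M\ge1$. The function $h(\theta+zv)/M$ is at most $\Delta$ in modulus on $\mathbb R$. This follows from (15) when $\Delta<1$ and is trivial when $\Delta=1$. Lemma 8(ii) gives $|v^T\nabla h(\theta)|\le C\Delta\log(e/\Delta)$. Take the supremum over $v$ and use (14).

(c) Fix $\theta$ and freeze the functions $w(s)=1+\phi(s)^Tu^*(\theta)$, $e=e_\theta$ and $\delta^V=\delta_\theta^V$. Then $|w-1|\le2(1-\gamma)/\lambda$ and $\delta(\xi,\omega^*(\theta))=\delta^V(\xi)+e(s)-\gamma e(s')$.

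Under every stationary law, $e(s)-\gamma e(s')$ has the same mean as $(1-\gamma)e(s)$. Lemma 1 therefore gives $\nabla F(\theta)=\nabla_{\theta'}\mathbb E_{\theta'}[f^{(1)}+f^{(2)}]\big|_{\theta'=\theta}$, where
$$f^{(1)}=w(s)\delta^V(\xi),\qquad f^{(2)}=(1-\gamma)e(s)+(w(s)-1)(e(s)-\gamma e(s')).$$

The Bellman equation gives $f^{(1)}_\theta\equiv0$. By Lemma 6, the contribution of $f^{(1)}$ is $\mathbb E_\theta[w\delta^V\psi_\theta]$. Assumption 4 gives $d_{TV}(d_\theta,\mu_\theta)\le(1-\gamma)\tau$. So, by (2) and (8),
$$\|\mathbb E_\theta[w\delta^V\psi_\theta]-\nabla J(\theta)\|\le2(1-\gamma)\tau C_\psi C_\delta+\frac{2(1-\gamma)}\lambda\,6\tau r_{\max}C_\psi\le14\sqrt{\varepsilon_{sp}}.$$

Since $\lambda\le2$, we have $(\mathbb E_\theta[(f^{(2)})^2])^{1/2}\le6(1-\gamma)\sqrt{\varepsilon_{app}}/\lambda$. By Lemma 6, the contribution of $f^{(2)}$ has norm at most $18\sqrt{\varepsilon_{sp}\varepsilon_{app}}/r_{\max}$. Cauchy–Schwarz and $14^2+18^2=520$ finish the proof. ∎

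### B.2 Error of estimator

*Proof of Lemma 3.* For the analysis, let the algorithm keep running past step $K$, so that $v_t$ is defined for all $t\le K$. Let $\mathcal F_t$ be the history up to the observation of $s_t$, including the noises $\zeta_j$ with $j<t$. Then $x_t$ and $x_{t-1}$ are $\mathcal F_t$-measurable, and window $t$ is $\mathcal F_{t+H+1}$-measurable.

Put $\Lambda_t(\theta)=\sum_i\Lambda_t^i(\theta^i)$ and $\tilde r_t=\frac1N\sum_i\tilde r_t^i$. The estimator under exact averaging is
$$G_t^i(x)=e^{\Lambda_t(\theta)}g_t^i(x^i;\tilde r_t).$$
Let $Z_t=1+\sum_i|\zeta_{t+H}^i|$. It is independent of $\mathcal F_t$, and $\mathbb EZ_t^2\le C$.

*Step 1: pathwise bounds.* Each actor step has length at most $\sqrt NR\alpha$. For $x$ on the segment $[x_{t-1},x_t]$ and $t\le j\le t+H$, we thus have $\|\theta-\theta_j\|\le(H+1)\sqrt NR\alpha$. By (10), $|\Lambda_t(\theta)|\le1$ and $|\Lambda_t^i(\theta^i)|\le1$.

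On this segment, $e^{\Lambda_t}$ is $CH$-Lipschitz. The map $g_t^i(\cdot;\tilde r_t)$ is bounded by $CHZ_t$ and is $CHZ_t$-Lipschitz. Therefore
$$\|G_t(x_t)\|\le CHZ_t,\qquad\|G_t(x_t)-G_t(x_{t-1})\|\le CH^2Z_t\|x_t-x_{t-1}\|.\tag{16}$$

*Step 2: consensus error.* We have $\|W^{K_r}-\frac1N\mathbf 1\mathbf 1^T\|\le\nu^{K_r}\le(NK)^{-2}$. Hence $\hat\Lambda_{t,0}^i$ and $\hat\Lambda_{t,1}^i$ are within $K^{-2}$ of $\Lambda_t(\theta_t)$ and $\Lambda_t(\theta_{t-1})$. Also $|\hat r_t^i-\tilde r_t|\le CZ_tK^{-2}$. So the two weighted directions in (6) differ from $G_t^i(x_t)$ and $G_t^i(x_{t-1})$ by at most $CHZ_tK^{-2}$.

*Step 3: conditional mean.* Let $x\in\{x_{t-1},x_t\}$. The map $g_t^i$ is affine in the reward. The noise $\zeta_{t+H}$ is centered and independent of all other variables in $G_t(x)$. We may therefore replace $\tilde r_t$ by $\bar r(s_{t+H},a_{t+H})$ in the conditional mean.

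For $j\ge t$ and any $\mathcal F_j$-measurable function $\Psi$,
$$\mathbb E\Big[\frac{\pi_\theta(a_j|s_j)}{\pi_{\theta_j}(a_j|s_j)}\Psi(a_j,s_{j+1})\,\Big|\,\mathcal F_j\Big]=\sum_{a,s'}\pi_\theta(a|s_j)\mathcal P(s'|s_j,a)\Psi(a,s').$$
Apply this for $j=t+H,\dots,t$ in turn. The weight $e^{\Lambda_t(\theta)}$ converts the law of the window into that of the fixed policy $\pi_\theta$ started at $s_t$.

By (11), the actor block of $\mathbb E[G_t^i(x)|\mathcal F_t]$ is $\nabla_{\theta^i}m_H(\theta;s_t)$ for $f=(1+\phi(s)^Tu^i)\delta(\xi,\omega^i)$. The other two blocks have the form $m_H(\theta;s_t)$ for bounded vector-valued functions $f$. Replacing $m_H$ by $m$ in all three blocks gives $G^i(x)$. Since $\rho^H\le K^{-2}$, Lemma 5 yields
$$\|\mathbb E[G_t(x)|\mathcal F_t]-G(x)\|\le CH^2K^{-2}.\tag{17}$$

*Step 4: the momentum recursion.* Let $\tilde v_t=v_t-G(x_t)$, and define
$$Y_t=\eta_tG_t(x_t)+(1-\eta_t)\big(G_t(x_t)-G_t(x_{t-1})\big),\qquad M_t=Y_t-\mathbb E[Y_t|\mathcal F_t].$$
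By (6), Step 2 and (17),
$$\tilde v_t=(1-\eta_t)\tilde v_{t-1}+M_t+B_t,\qquad(\mathbb E\|B_t\|^2)^{1/2}\le CH^2K^{-2}.$$
By (16),
$$\mathbb E\|M_t\|^2\le CH^2\eta_t^2+CH^4\,\mathbb E\|x_t-x_{t-1}\|^2.$$

Since $\eta_1=1$, unrolling gives $\tilde v_t=\sum_{j=1}^tc_{t,j}(M_j+B_j)$ with $c_{t,j}=(1-\eta)^{t-j}j/t$. From $\eta_j\le\eta+1/j$ we get $c_{t,j}\eta_j\le\eta(1-\eta)^{t-j}+1/t$. Hence
$$\sum_{j\le t}c_{t,j}^2\eta_j^2\le2\eta+\frac2t,\qquad\sum_{t\ge j}c_{t,j}^2\le\frac1\eta.$$

The variable $M_j$ is $\mathcal F_{j+H+1}$-measurable and has zero mean given $\mathcal F_j$. So the $M_j$ within one residue class modulo $H+1$ are orthogonal. Cauchy–Schwarz over the classes gives
$$\mathbb E\Big\|\sum_jc_{t,j}M_j\Big\|^2\le(H+1)\sum_jc_{t,j}^2\,\mathbb E\|M_j\|^2.$$
For $t\le K$ we also have $\mathbb E\|\sum_jc_{t,j}B_j\|^2\le CH^4K^{-2}$. Summing over $t$ and using $H\le C\log K$,
$$\begin{aligned}\sum_{t=1}^K\mathbb E\|\tilde v_t\|^2&\le CH^3(\eta K+\log K)+\frac{CH^5}\eta S_x+\frac{CH^4}K\\&\le CH^3K^{1/3}+CH^5K^{2/3}S_x.\end{aligned}\tag{18}$$

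*Step 5: delay.* For $k\le D$, $\|\epsilon_k\|=\|G(x_k)\|\le C$. For $k>D$, the Lipschitz continuity of $G$ gives
$$\|\epsilon_k\|^2\le2\|\tilde v_{k-D}\|^2+CD\sum_{j=k-D}^{k-1}\|x_{j+1}-x_j\|^2.$$
Thus $S_\epsilon\le CD+2\sum_{t=1}^K\mathbb E\|\tilde v_t\|^2+CD^2S_x$. The lemma follows from (18) and $D\le2HK^{1/3}$. ∎

### B.3 Errors of critic and actor

*Proof of Lemma 4.* Let $\mathbf A_k=\mathrm{diag}(A_{\theta_k},A_{\theta_k}^T)$. By (4), the critic block of $G^i(x_k)$ is $-\mathbf A_k(y_k^i-y^*(\theta_k))$. Assumption 2 and $\beta\le\lambda/4$ give
$$\|I-\beta\mathbf A_k\|^2\le1-2\beta\lambda+4\beta^2\le(1-\beta\lambda/2)^2.$$
The projection is nonexpansive and fixes $y^*(\theta_k)$, and $y^*$ is $C$-Lipschitz. Hence
$$\|y_{k+1}^i-y^*(\theta_{k+1})\|\le(1-\beta\lambda/2)\|y_k^i-y^*(\theta_k)\|+\beta\|\epsilon_k^i\|+C\alpha\|p_k\|.$$
Square this using $((1-c)z_1+z_2)^2\le(1-c)z_1^2+z_2^2/c$ with $c=\beta\lambda/2$, and sum over $i$:
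$$q_{k+1}\le(1-\beta\lambda/2)\,q_k+C\beta\|\epsilon_k\|^2+C\frac{\alpha^2}\beta\|p_k\|^2.$$
Summing over $k$ and using $q_0\le C$ proves the first inequality.

For the actor, $\Pi_R$ fixes $\nabla_{\theta^i}F(\theta_k)$. By Lemma 1 and the Lipschitz continuity of $G$,
$$\|p_k^i-\nabla_{\theta^i}F(\theta_k)\|\le\|\epsilon_k^i\|+C\|y_k^i-y^*(\theta_k)\|.$$
Since $\alpha\|F\|_*\le1/2$, smoothness gives
$$\begin{aligned}F(\theta_{k+1})-F(\theta_k)&\ge\alpha\langle\nabla F(\theta_k),p_k\rangle-\frac\alpha4\|p_k\|^2\\&=\frac\alpha2\|\nabla F(\theta_k)\|^2+\frac\alpha4\|p_k\|^2-\frac\alpha2\|p_k-\nabla F(\theta_k)\|^2.\end{aligned}$$
Summing over $k$ and using $|F|\le C$ proves the second inequality. ∎

## Appendix C Proof of main results

### C.1 Proof of Theorem 1

All steps are bounded, so $S_x$ is finite. By Lemma 3, $S_\epsilon$ is finite too.

Insert the first inequality of Lemma 4 into the second. Choose $c_1\le1$ so small that the coefficient of $S_p$ on the right is at most $1/2$. Since $\alpha\le\beta$, this gives
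$$S_F+S_p+S_y\le C(\alpha^{-1}+S_\epsilon).\tag{19}$$
By (7) and $\|\mathbf A_k\|\le2$,
$$S_x\le\alpha^2S_p+\beta^2(8S_y+2S_\epsilon)\le C\beta^2(\alpha^{-1}+S_\epsilon).$$
Since $H^5K^{2/3}\beta^2\le c_2^2$, Lemma 3 now yields
$$S_\epsilon\le CH^3K^{1/3}+Cc_2^2(\alpha^{-1}+S_\epsilon).$$
Choose $c_2$ so that (10) holds and $Cc_2^2\le1/2$. Then $S_\epsilon\le CH^3K^{1/3}+\alpha^{-1}$. Since $\alpha^{-1}=H^3K^{1/3}/(c_1c_2)$, inequality (19) gives
$$S_F+S_y\le CK^{1/3}\log^3K.$$
Dividing by $K$ proves the critic bound. The actor bound follows from $\|\nabla J\|^2\le2\|\nabla F\|^2+2\varepsilon_{fl}$. Lemma 2 supplies (a)–(c). ∎

### C.2 Proof of Theorem 2

Notation in this subsection is local. All agents have the same reward. Only the first has more than one action, so $J$ depends on a single scalar parameter $\theta$.

**Policy.** Let $\Omega=\bar\Delta^{-1/2}$ for part (a) and $\Omega=\log(e/\bar\Delta)$ for part (b). For $a=(a_1,a_2)\in\{\pm1\}^2$, define
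$$\pi_\theta(a|s)=\frac{1+a_1f_1(\theta)+a_2f_2(\theta)}4,\qquad f_1=\frac{\bar\Delta}4\sin\Omega\theta,\quad f_2=\frac{\bar\Delta}4\cos\Omega\theta.$$
Then $\mathbb Ea_l=f_l(\theta)$. The numerator is at least $1/2$, so
$$|\psi_\theta|\le\bar\Delta\Omega\le1,\qquad|\psi_\theta'|\le\bar\Delta\Omega^2+1\le3.$$
In part (b), for $|\mathrm{Im}\,z|<1/2$, the $\ell_1$-norm of $\pi_z$ is at most $1+\frac12\bar\Delta e^{\Omega/2}\le1+\frac12\sqrt e<2$. So Assumption 6 holds.

**Environment.** Let $m=10K^2$ and $p=3/(2\bar\chi)\le3/4$. A state is a pair $(x,o)$, consisting of a name $x\in\{0,1,\dots,5m\}$ and a bit $o\in\{\pm1\}$. The reward and the scalar feature both equal $o$. Under $\mu_0$, the name is uniform on $\{1,\dots,5m\}$ and the bit is fair and independent.

Each nonzero name has a hidden label $(\iota,l)\in\{\pm1\}\times\{1,2\}$. Under hypothesis $j\in\{1,2\}$, the label $(+1,j)$ is carried by $2m$ names, and each other label by $m$ names. The labeling is uniformly random subject to these counts.

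Let $\mu$ give mass $1-p$ to name $0$. It gives mass $p/4$ to each label class, spread uniformly within the class. From state $(x,o)$ under action $a$, the next name is an independent draw from $\mu$. The next bit is $\iota a_l$ if $x$ has label $(\iota,l)$, and is a fair coin if $x=0$. Only $\mathcal P$ depends on $j$ and on the labeling.

**Verification.** Under $\mu$, the sign $\iota$ is symmetric given $l$. After two steps, the state therefore has law $\mu\otimes\mathrm{Unif}\{\pm1\}$, whatever the start. This gives Assumption 4. It also gives
$$V_\theta(x,o)=o+\gamma\iota f_l(\theta)\quad\text{if $x$ has label }(\iota,l),\qquad V_\theta(0,o)=o.$$
In stationarity, consecutive bits are independent. Hence $A_\theta=b_\theta=\omega^*(\theta)=1$, and
$$\varepsilon_{app}=\frac{\gamma^2p\bar\Delta^2}{32}\le\bar\varepsilon,\qquad\chi(\theta)=\frac4p\cdot\frac{2^2+1+1+1}{25}\le\bar\chi.$$
Under hypothesis $j$, the objective is $J_j=\gamma(1-\gamma)f_j/5$ for every labeling. Thus, for all $\theta$,
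$$J_1'(\theta)^2+J_2'(\theta)^2=\frac{\gamma^2(1-\gamma)^2\bar\Delta^2\Omega^2}{400}.\tag{20}$$

**Indistinguishability.** Let $\mathbb P_j$ be the law of the names $x_0,\dots,x_K$ together with their labels, where name $0$ has its own null label. This law does not depend on the actions. The whole interaction can be simulated from this sequence and independent randomness, without knowing $j$.

Let $\mathbb Q_j$ have the same law for the label sequence, but give distinct, uniformly random nonzero names to the non-null positions.

Under $\mathbb P_j$, given the label sequence, some nonzero name repeats with probability at most $\binom{K+1}2/m\le1/10$. Given the label sequence and no repetition, the names are uniform among distinct tuples. This holds because the random labeling is invariant under permutations of the nonzero names. So $d_{TV}(\mathbb P_j,\mathbb Q_j)\le1/10$.

The labels at different times are independent, and only the label at time $0$ has a law that depends on $j$. Its two laws are at distance $1/5$. Hence $d_{TV}(\mathbb Q_1,\mathbb Q_2)=1/5$ and $d_{TV}(\mathbb P_1,\mathbb P_2)\le2/5$.

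The two laws of $\hat\theta$ therefore share a common part of mass at least $3/5$. Integrate (20) against this common part and use $\gamma\ge1/2$:
$$\max_j\mathbb E_j\big[J_j'(\hat\theta)^2\big]\ge\frac12\cdot\frac35\cdot\frac{(1-\gamma)^2\bar\Delta^2\Omega^2}{1600}\ge10^{-4}(1-\gamma)^2\bar\Delta^2\Omega^2.$$
The left side is an average over labelings, so some fixed labeling satisfies the same bound. The two choices of $\Omega$ prove (a) and (b).

**Part (c).** Use the same policy with $\bar\Delta$ and $\Omega$ replaced by $1$. Let the states be the eight triples $(\iota,l,o)$, with reward $o$. The next label is uniform and independent, and the next bit is $\iota a_l$. As before, the chain mixes in two steps and $V_\theta=o+\gamma\iota f_l(\theta)$. Take
$$\phi(\iota,l,o)=\tfrac1{\sqrt2}\big(o,\ \iota\mathbf 1_{l=1},\ \iota\mathbf 1_{l=2}\big).$$
We have $\mathbb E_\theta[\phi\phi^T]=\mathrm{diag}(\frac12,\frac14,\frac14)$ and $\|\mathbb E[\phi(s')|s]\|\le\frac1{4\sqrt2}$. So Assumption 2 holds with constant $\frac14-\frac1{4\sqrt2}\ge\frac1{16}$. Since $V_\theta$ lies in the span of the features, $\varepsilon_{app}=0$.

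Under hypothesis $j$, let $\mu_0$ give probability $2/5$ to label $(+1,j)$ and $1/5$ to each other label, with an independent fair bit. Then $\chi(\theta)=28/25$, and (20) holds with $\bar\Delta\Omega=1$. The two instances differ only in $\mu_0$, so the two laws of $\hat\theta$ are at distance at most $1/5$. Integrating (20) against their common part proves (c). ∎
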